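# AN EXACT CONDITION FOR SUFFICIENCY OF THE MAXIMUM PRINCIPLE FOR A CLASS OF SEMILINEAR PARTIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Concavity of the maximized Hamiltonian makes the maximum principle sufficient for the equation $Ax=f(x,u,t)$, whatever the boundary data. We ask how much concavity is needed when the boundary values and a linear boundary payoff are arbitrary. We take $A$ scalar, with real constant coefficients and a compact Green operator, and impose growth and uniqueness assumptions on the data. Unless $A$ is a product of first order operators in real directions, all extremals are optimal if and only if an explicit integral inequality holds. For every such product this equivalence is false. The dichotomy comes from a second result: the solutions of $Ah=0$ are dense in measure exactly when $A$ is not such a product.

KEY WORDS: Optimal control; distributed parameter systems; maximum principle; Arrow's condition; Runge approximation

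## 1. Introduction

Consider the problem

$$\max J(u)=\int_\Omega F(x,u,t)\,d\omega+\int_{\partial\Omega}G\cdot d\sigma \tag{1.1}$$

subject to

$$Ax=f(x,u,t)\ \text{ in }\Omega,\qquad Bx=g\ \text{ on }\partial\Omega, \tag{1.2}$$

where $t\in\Omega\subset\mathbb R^n$, $u(t)\in K$, and $A$ is a linear partial differential operator. Derzko, Sethi and Thompson [9] extended the sufficiency theorems of [2, 16] to this problem. If $G$ is linear and the maximized Hamiltonian $H^0$ is concave in $x$ (Arrow's condition), then every solution of the maximum principle is optimal.

Their hypothesis ignores $A$, and their conclusion holds for all $g$ and all linear $G$. This raises a question: for a given operator, domain and boundary operator, exactly which $F$ and $f$ give that conclusion?

We answer it for scalar operators with real constant coefficients and a compact Green operator, under hypotheses (H1)–(H3) of section 3. These ask for a compact $K$, a bounded $f$, certain growth bounds, a unique maximizer of the Hamiltonian, and a unique state. The linear payoff $G$ may involve boundary derivatives of $x$.

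Call $A$ *split* if

$$A=c\prod_{j=1}^d(a_j\cdot\partial-c_j),\qquad a_j\in\mathbb R^n\setminus\{0\},\quad c,c_j\in\mathbb C. \tag{1.3}$$

Ordinary differential operators and the wave operator in one space variable are split. The Laplacian for $n\ge2$, the heat and Klein–Gordon operators, and the wave operator in two or more space variables are not.

If $A$ is not split, sufficiency for all boundary data is equivalent to inequality (3.6), an integrated form of Arrow's condition which makes no reference to extremals. If $A$ is split, the maximum principle can be sufficient although (3.6) fails by any margin. Two consequences for operators that are not split illustrate the result.

- Let $Ax=u$, $|u|\le1$ and $F=W(x,t)-u^2/2$, with $W_{xx}$ bounded and continuous. The exact condition is $\int(\sup_xW_{xx})\,\xi^2\le\int(A\xi)^2$ whenever $B\xi=0$.
- Let $A$ be the wave operator in two or more space variables, and let the data be independent of $t$, with $H^0\in C^2$ and $H^0_{\lambda\lambda}>0$. Then sufficiency on arbitrarily large domains is equivalent to Arrow's condition itself.

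Tests for the global optimality of a given extremal appear in [14] and, for semilinear elliptic equations, in [1]. Nonuniqueness in nonlinear tracking problems is obtained in [6, 17] by choosing distributed targets, whereas here $F$ and $f$ are fixed and only boundary data vary. The closest question we know is that of Bialy and MacKay [3], who ask when all solutions of a semilinear Laplace equation minimize the energy. They give sufficient conditions for $n\ge3$ and an obstruction for radial potentials in the plane. We know of no earlier exact criterion for (1.1)–(1.2), nor of an earlier classification of the operators whose solutions are dense in measure.

## 2. Preliminaries

Throughout, $\Omega$ is a bounded open set and $A=P(\partial)$, where $P$ is a nonconstant real polynomial. The formal adjoint $A'=P(-\partial)$ is split exactly when $A$ is. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of the real space $L^2=L^2(\Omega)$, and put

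$$\mathcal N=\{h\in L^2:Ah=0\},\qquad \mathcal N'=\{k\in L^2:A'k=0\}.$$

An *exponential solution* of $A$ is the real part of a finite sum $\sum\alpha_je^{\zeta_j\cdot t}$ with $P(\zeta_j)=0$.

**Theorem 1.**

(a) *If $A$ is not split, every real measurable function on $\Omega$ is a limit in measure of exponential solutions.*

(b) *If $A$ is split, there is a function $X_0(t)=e^{\theta\cdot t}$, $\theta\in\mathbb R^n$, such that*

$$\sup_{h\in\mathcal N}\big|\{t\in\Omega:|h-X_0|\le\varepsilon\}\big|\to0\quad\text{as }\varepsilon\to0. \tag{2.1}$$

Part (a) uses Malgrange's duality method [15]. Its second step is a form of the uniqueness theorems of John [12] and Brodda [4] for slabs, and we prove the version we need. Related Runge theorems are in [7, 13], and Lusin type theorems for first order systems are in [8]. Part (b) uses the parallelepiped argument of [5].

**Proof of (a).** *Step 1: choice of a direction.* Choose an irreducible complex factor $Q$ of $P$ which is not a multiple of any $a\cdot\zeta-c$ with $a$ real. Let $Q_d$ be its principal part, of degree $d$. Put

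$$Z=\{\zeta\in\mathbb C^n:Q(\zeta)=0\},\qquad \mathcal L=\{N\in\mathbb R^n:N\cdot\nabla Q\equiv0\},$$

and let $\mathcal X$ be the complex span of the functions $e^{\zeta\cdot t}$, $\zeta\in Z$. Irreducible polynomials in one variable are linear, so $\dim\mathcal L^\perp\ge2$.

Choose a real unit vector $N\notin\mathcal L$, with $Q_d(N)=0$ if this is possible. Rotate coordinates so that $N=e_n$, and write $\zeta=(\zeta',\zeta_n)$.

*Step 2: separation.* Let $\mu_\pm$ be compactly supported complex measures carried by $\{\pm(t_n-s)\ge\delta\}$, where $\delta>0$. We claim that if $\mu_++\mu_-$ annihilates $\mathcal X$, then so does $\mu_+$. By translation we may take $s=0$.

Suppose first that $Q_d(e_n)=0$. The entire function $\Phi(\zeta)=\int e^{\zeta\cdot t}d\mu_+$ equals $-\int e^{\zeta\cdot t}d\mu_-$ on $Z$. Use the first formula when $\operatorname{Re}\zeta_n\le0$ and the second otherwise. This gives

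$$|\Phi(\zeta)|\le C\exp\big(C|\zeta'|-\delta|\operatorname{Re}\zeta_n|\big),\qquad \zeta\in Z. \tag{2.2}$$

Fix $\theta$ with $Q_d(\theta)\ne0$, and let $z_1(\zeta),\dots,z_d(\zeta)$ be the roots of $Q(\zeta+z\theta)=0$. The symmetric product

$$\Pi(\zeta)=\prod_j\Phi(\zeta+z_j(\zeta)\theta)$$

is entire.

Fix $\zeta$. The expression $\tau^{-d}Q(\zeta+\tau e_n+\tau y\theta)$ is a polynomial in $y$ and $1/\tau$. At $1/\tau=0$ it becomes $Q_d(e_n+y\theta)$, which has degree $d$ and vanishes at $y=0$. By Puiseux's theorem there are an integer $q\ge1$ and a function $y(w)$, holomorphic for large $|w|$ and tending to zero at infinity, such that

$$\gamma(w)=\zeta+w^qe_n+w^qy(w)\theta\in Z.$$

By (2.2), the mean of $\log|\Phi\circ\gamma|$ on $|w|=r$ is at most $(-2\delta/\pi+o(1))r^q$. If $\Phi\circ\gamma$ were not identically zero, this mean would be a finite convex function of $\log r$, and hence bounded below by an affine function of $\log r$. Thus $\Phi\circ\gamma\equiv0$. Consequently $\Pi(\zeta+\tau e_n)=0$ for large $|\tau|$, and so $\Pi\equiv0$.

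Since $Q$ is irreducible, there is a ball on which the roots $z_j$ are simple and holomorphic. One factor of $\Pi$ vanishes identically there. Hence $\Phi$ vanishes on a nonempty open part of the irreducible hypersurface $Z$, and therefore on all of $Z$. This proves the claim in the first case.

Suppose next that $Q_d(e_n)\neq0$. By the choice of $N$, the operator $Q(-\partial)$, which differentiates only along $\mathcal L^\perp$, is elliptic in those variables. The Laplace transform of $\mu_++\mu_-$ vanishes on $Z$, so its quotient by $Q$ is entire. By [11, Theorem 7.3.2], this implies that $\mu_++\mu_-=Q(-\partial)\psi$ for a compactly supported distribution $\psi$.

A mollification $\psi_\varepsilon$ satisfies $Q(-\partial)\psi_\varepsilon=0$ in the slab $|t_n|<\delta-\varepsilon$. Each translate of $\mathcal L^\perp$ meets this slab in an unbounded connected set, because $\dim\mathcal L^\perp\ge2$. On that set $\psi_\varepsilon$ is real analytic and has bounded support, so it vanishes. Hence $\psi=0$ for $|t_n|<\delta$. If $\psi_+$ is the part of $\psi$ above the slab, then $\mu_+=Q(-\partial)\psi_+$, which annihilates $\mathcal X$. The claim is proved.

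*Step 3: approximation.* It suffices to approximate a continuous function $X$ on a closed cube $I^n\supset\Omega$. Since $Q$ depends on $\zeta_n$, the projection of $Z$ on the $\zeta'$ variables is dense. By the Stone–Weierstrass theorem, $\mathcal X$ is therefore dense in $C(I^{n-1}\times\{s\})$ for each $s$.

By continuity and compactness, we can partition $I$ into finitely many intervals $I_j$ and find $h_j\in\mathcal X$ with $|h_j-X|<\varepsilon$ on $I^{n-1}\times I_j$. Shrink these sets to disjoint closed slabs $\Sigma_j$, losing measure less than $\varepsilon$.

By Step 2, if a measure on $\bigcup\Sigma_j$ annihilates $\mathcal X$, then so does its restriction to each $\Sigma_j$. By the Hahn–Banach theorem, the function equal to $h_j$ on $\Sigma_j$ is a uniform limit of elements of $\mathcal X$. Taking real parts proves (a).

**Proof of (b).** Normalize $|a_j|=1$ in (1.3), and choose $\theta$ with $a_j\cdot\theta\neq\operatorname{Re}c_j$ for all $j$. Finitely many open balls in $\Omega$ cover all but an arbitrarily small part of it. It is therefore enough to treat one such ball $O$, of diameter $\ell$.

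Suppose that $S_0=\{t\in O:|h-X_0|\le\varepsilon\}$ has measure at least $\gamma>0$. We show that $\varepsilon$ is bounded below independently of $h$. For $S\subset O$ and a unit vector $a$, Fubini's theorem and the Schwarz inequality give

$$\int_{-\ell}^{\ell}|S\cap(S-sa)|\,ds\ge |S|^2/\ell^{\,n-1}.$$

The integrand is at most $|O|$. We can thus choose successively $s_1,\dots,s_d$ and $S_j=S_{j-1}\cap(S_{j-1}-s_ja_j)$ so that

$$\gamma'\le|s_j|\le\ell,\qquad |S_j|\ge\gamma',$$

where $\gamma'>0$ depends only on $\gamma$, $O$ and $d$. For $t\in S_d$, all vertices of the parallelepiped at $t$ with edges $s_ja_j$ lie in $S_0$.

For smooth $\phi$,

$$\Delta_j\phi(t):=\phi(t+s_ja_j)-e^{c_js_j}\phi(t)=\int_0^{s_j}e^{c_j(s_j-s)}(a_j\cdot\partial-c_j)\phi(t+sa_j)\,ds .$$

By mollification and the convexity of $O$, it follows that $\Delta_1\cdots\Delta_dh=0$ almost everywhere on $S_d$. At such a point,

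$$e^{\theta\cdot t}\prod_j\big|e^{s_ja_j\cdot\theta}-e^{c_js_j}\big|=|\Delta_1\cdots\Delta_d(X_0-h)|\le C\varepsilon .$$

The left side has a positive lower bound independent of $h$. This proves (2.1). ∎

We shall use part (a) in the following uniform form.

**Lemma 1.** *Suppose $A$ is not split. Let $S$ be a compact operator on $L^2$, let $\mathcal B\subset L^2$ be bounded, and let $X\in L^2$ and $\varepsilon>0$. There are a set $E$ with $|E|<\varepsilon$ and a continuous affine map $w\mapsto h[w]$ into a finite dimensional space of exponential solutions such that*

$$\|h[w]+Sw-X\|_{L^2(\Omega\setminus E)}\le\varepsilon\qquad(w\in\mathcal B).$$

**Proof.** Choose a finite rank operator $S_0w=\sum_{i=1}^l(w,b_i)g_i$ with $\|Sw-S_0w\|\le\varepsilon/2$ on $\mathcal B$. By Theorem 1 there are exponential solutions $h_0,\dots,h_l$ within $\delta$ of $X,g_1,\dots,g_l$ outside a set of measure less than $\varepsilon$. Put $h[w]=h_0-\sum(w,b_i)h_i$ and take $\delta$ small. ∎

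## 3. The Optimal Control Problem

We describe the boundary condition by its *Green operator*. This is a compact linear operator $T$ on $L^2$ such that

$$AT\eta=\eta\quad(\eta\in L^2),\qquad TA\phi=\phi\quad(\phi\in C_c^\infty(\Omega)).$$

Its range $\mathcal D$ is the space of functions satisfying $B\xi=0$. Examples are given by the Dirichlet problem for the Laplacian and by the usual initial-boundary problems for the heat, wave and Klein–Gordon equations. The second identity implies $A'T^*p=p$.

A control is a measurable map $u:\Omega\to K$. For $h,k\in L^2$ consider

$$\max J(u)=\int_\Omega[F(x,u,t)+k\,f(x,u,t)]\,d\omega,\qquad x=h+Tf(x,u,\cdot). \tag{3.1}$$

We call $(h,k)$ *boundary data* if $h\in\mathcal N$ and $k\in\mathcal N'$. In that case $h$ carries the boundary values $g=Bh$. For smooth functions, the Green formula of [9] turns $\int k\,Ax$ into the linear boundary payoff $\int_{\partial\Omega}\Gamma_A(k,x)\cdot d\sigma$. For example, if $A=1-\Delta$ with Neumann conditions, this payoff is $\int_{\partial\Omega}(\partial_\nu k)\,x$ plus a constant.

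Let $H=F+\lambda f$ and $H^0(x,\lambda,t)=\max_uH(x,u,\lambda,t)$. We make three hypotheses.

**(H1)** The set $K\subset\mathbb R^m$ is compact. The functions $F,f,F_x,f_x$ are continuous on $\mathbb R\times K\times\overline\Omega$, and $|f|\le M$. In addition, one of the following holds:

- (a) $|F_x|,|f_x|\le M$, and $f_x\to0$ as $x\to+\infty$, uniformly in $(u,t)$;
- (b) $f$ does not depend on $x$, and $F_x$ is Lipschitz in $x$ with constant $M$.

**(H2)** The maximum defining $H^0$ is attained at exactly one point $\hat u(x,\lambda,t)$.

**(H3)** For each $h\in L^2$ and each control, the state equation in (3.1) has exactly one solution.

Hypothesis (H3) is automatic when $\|T\|\sup|f_x|<1$, and in particular in case (b). By (H2), $\hat u$ is continuous. The envelope theorem gives $H^0_x=H_x$ and $H^0_\lambda=f$, both evaluated at $\hat u$.

An *extremal* of (3.1) is a triple $(x,u,\lambda)$ with $x,\lambda\in L^2$ and

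$$u=\hat u(x,\lambda,t),\qquad x=h+TH^0_\lambda(x,\lambda,\cdot),\qquad \lambda=k+T^*H^0_x(x,\lambda,\cdot). \tag{3.2}$$

This is the maximum principle of [9] in integral form. The property to be characterized is:

**(S)** *For all boundary data, every extremal is globally optimal.*

Define the excess

$$\mathcal E(x,\lambda,\xi,v,t)=H(x+\xi,v,\lambda,t)-H^0(x,\lambda,t)-H^0_x(x,\lambda,t)\,\xi . \tag{3.3}$$

It is continuous, and by (H1)

$$|\mathcal E|\le C(1+x^2+\lambda^2+\xi^2). \tag{3.4}$$

For $r>0$ let

$$D_r(\xi,\eta,t)=\max\big\{\mathcal E(x,\lambda,\xi,v,t):\ |x|,|\lambda|\le r,\ v\in K,\ f(x+\xi,v,t)-H^0_\lambda(x,\lambda,t)=\eta\big\}, \tag{3.5}$$

with $\max\emptyset=-\infty$. This function is upper semicontinuous and is at most $C_r(1+\xi^2)$. Arrow's condition says precisely that every $D_r$ is nonpositive pointwise. Our condition is

$$\int_\Omega D_r(\xi,A\xi,t)\,d\omega\le0\qquad\text{for all }r>0,\ \xi\in\mathcal D. \tag{3.6}$$

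**Theorem 2.** *Let $T$ be a Green operator for $A$ on $\Omega$.*

(i) *Under* (H1)–(H3), *condition* (3.6) *implies* (S).

(ii) *Under* (H1)–(H3), *if $A$ is not split, then* (S) *implies* (3.6).

(iii) *If $A$ is split, there are data satisfying* (H1)–(H3), *with $H^0$ strictly convex in $x$, for which* (S) *holds and* (3.6) *fails.*

We prove (i) here, (ii) in section 4, and (iii) in section 6.

Every pair $X,\Lambda\in L^2$, with $U=\hat u(X,\Lambda,t)$, is an extremal for the data $h,k\in L^2$ read off from (3.2). These need not be boundary data. The state belonging to another control $V$ is $X+\xi$, where $\xi$ is the unique solution of

$$\xi=T\eta,\qquad \eta=f(X+\xi,V,t)-H^0_\lambda(X,\Lambda,t). \tag{3.7}$$

Note that $\|\xi\|\le C_0:=2M\|T\|\,|\Omega|^{1/2}$. Since $(k,\eta)=(\Lambda,\eta)-(H^0_x,\xi)$, we obtain the increment formula underlying [9, 14]:

$$J(V)-J(U)=\int_\Omega\mathcal E(X,\Lambda,\xi,V,t)\,d\omega=:\mathcal G(X,\Lambda,V). \tag{3.8}$$

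**Lemma 2.** *If $(X_j,\Lambda_j,V_j)\to(X,\Lambda,V)$ in measure, then the solutions of* (3.7) *converge in $L^2$. If moreover $(X_j,\Lambda_j)$ converges in $L^2$, then $\mathcal G(X_j,\Lambda_j,V_j)\to\mathcal G(X,\Lambda,V)$.*

**Proof.** Since $|\eta_j|\le2M$, the sequence $\xi_j$ is precompact. By bounded convergence, each limit point solves the limiting equation (3.7), and so equals $\xi$. The second assertion follows from (3.4) and Vitali's theorem. ∎

**Lemma 3.** *Condition* (3.6) *holds if and only if $\mathcal G(X,\Lambda,V)\le0$ for all $X,\Lambda\in L^2$ and all controls $V$.*

**Proof.** If $|X|,|\Lambda|\le r$, the integrand in (3.8) is at most $D_r(\xi,A\xi,t)$. Thus (3.6) gives $\mathcal G\le0$ for bounded $X,\Lambda$. Truncation and Lemma 2 give it in general.

Conversely, suppose the integral in (3.6) is positive for some $r$ and $\xi$. The compact constraint set in (3.5) is then nonempty for almost every $t$. The measurable maximum theorem provides measurable maximizers $X(t),\Lambda(t),V(t)$. Since $\xi=TA\xi$, equation (3.7) holds, and $\mathcal G(X,\Lambda,V)>0$. ∎

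Lemma 3 and (3.8) prove (i). They also show that (3.6) is equivalent to sufficiency for all $h,k\in L^2$. Part (ii) therefore says that any failure of sufficiency caused by distributed data can also be caused by boundary data alone.

## 4. Derivation of the Necessary Condition

In this section $A$ is not split and (H1)–(H3) hold. We first show that the extremals belonging to boundary data are dense in measure among all pairs $(X,\Lambda)$. The adjoint function may be very large on the exceptional set, so we also arrange that the state equation is almost independent of $x$ there.

**Lemma 4.** *Let $X,\Lambda\in L^2$ and $0<\varepsilon<1$. There are boundary data, an extremal $(x,u,\lambda)$ for them, and a set $E$ with $|E|<2\varepsilon$, such that*

$$\|x-X\|_{L^2(\Omega\setminus E)}\le\varepsilon,\qquad\|\lambda-\Lambda\|_{L^2(\Omega\setminus E)}\le\varepsilon, \tag{4.1}$$

$$\|\lambda f_x(x+y,u,\cdot)\|_{L^2(E)}\le\varepsilon\quad\text{whenever }\|y\|\le C_0. \tag{4.2}$$

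**Proof.** We use a fixed point argument of the kind familiar in approximate controllability [10]. Put

$$\mathcal W=\{w\in L^2:|w|\le M\},\qquad \mathcal B=\{p\in L^2:\|p\|\le R\}.$$

We shall choose $R$ and apply Lemma 1 to $A$ and to $A'$, obtaining maps

$$x[w]=h[w]+Tw,\qquad \lambda[p]=k[p]+T^*p .$$

We require that (4.1), (4.2) and

$$\|H_x(x[w],u,\lambda[p],\cdot)\|\le R \tag{4.3}$$

hold for all $(w,p)\in\mathcal W\times\mathcal B$ and all controls $u$. The set $E$ is the union of the two exceptional sets. The order of the choices depends on the case in (H1).

*Case (b).* First choose $x[\cdot]$, with target $X$ and tolerance $\varepsilon$. The set $x[\mathcal W]$ is bounded and $H_x=F_x$ has linear growth, so (4.3) holds for some $R$. Then choose $\lambda[\cdot]$, with target $\Lambda$ and tolerance $\varepsilon$. Condition (4.2) is trivial.

*Case (a).* Put $R=M(|\Omega|^{1/2}+\|\Lambda\|+1)+1$. First choose $\lambda[\cdot]$, with target $\Lambda$, tolerance $\varepsilon$ and exceptional set $E_1$. The set $\lambda[\mathcal B]$ is precompact in $L^2$, so the squares of its elements are uniformly integrable.

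Now take $\rho>1/\varepsilon$. Choose $x[\cdot]$ with tolerance $1/\rho$, for the target equal to $X$ off $E_1$ and to the constant $\rho$ on $E_1$. Then (4.1) holds. By Chebyshev's inequality, the set $E_*=\{t\in E:x[w]+y<\rho/2\}$ satisfies

$$|E_*|\le \rho^{-1}+4(1+C_0)^2\rho^{-2}.$$

The left side of (4.2) is at most

$$\|\lambda[p]\|\sup_{x\ge\rho/2,\,u,\,t}|f_x|+M\|\lambda[p]\|_{L^2(E_*)} .$$

This tends to zero as $\rho\to\infty$, uniformly in $w,p,y,u$. Fix $\rho$ so that (4.2) holds. Using (4.1), and (4.2) with $y=0$, we get

$$\|H_x\|\le M|\Omega|^{1/2}+M(\|\Lambda\|+\varepsilon)+\varepsilon\le R,$$

which is (4.3).

In both cases the map

$$(w,p)\mapsto\big(H^0_\lambda(x[w],\lambda[p],\cdot),\ H^0_x(x[w],\lambda[p],\cdot)\big)$$

takes $\mathcal W\times\mathcal B$ into itself. It is continuous with precompact range, because $x[\cdot]$ and $\lambda[\cdot]$ are compact affine maps and $H^0_\lambda,H^0_x$ are continuous with at most linear growth. Schauder's theorem gives a fixed point. It satisfies (3.2) with the boundary data $h[w],k[p]$. ∎

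**Proof of Theorem 2(ii).** Assume (S). Fix $X,\Lambda\in L^2$ and a control $V$, and let $\xi$ solve (3.7). Along a sequence $\varepsilon\to0$, take $(x_\varepsilon,u_\varepsilon,\lambda_\varepsilon)$ and $E_\varepsilon$ from Lemma 4. Define the competing control

$$v_\varepsilon=V\ \text{ off }E_\varepsilon,\qquad v_\varepsilon=u_\varepsilon\ \text{ on }E_\varepsilon,$$

and let $x_\varepsilon+\xi_\varepsilon$ be its state. By (S) and (3.8),

$$\int_\Omega\mathcal E(x_\varepsilon,\lambda_\varepsilon,\xi_\varepsilon,v_\varepsilon,t)\,d\omega\le0. \tag{4.4}$$

Since $(x_\varepsilon,\lambda_\varepsilon,v_\varepsilon)\to(X,\Lambda,V)$ in measure, Lemma 2 gives $\xi_\varepsilon\to\xi$ in $L^2$. By (4.1), (3.4) and Vitali's theorem, the part of (4.4) over $\Omega\setminus E_\varepsilon$ tends to $\mathcal G(X,\Lambda,V)$.

On $E_\varepsilon$ the integrand equals

$$\int_0^1\big[H_x(x_\varepsilon+s\xi_\varepsilon,u_\varepsilon,\lambda_\varepsilon,t)-H_x(x_\varepsilon,u_\varepsilon,\lambda_\varepsilon,t)\big]\xi_\varepsilon\,ds .$$

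Estimate the terms containing $F_x$ by (H1), and those containing $\lambda_\varepsilon f_x$ by (4.2). The integral over $E_\varepsilon$ is then bounded in modulus by

$$2M\int_{E_\varepsilon}(|\xi_\varepsilon|+\xi_\varepsilon^2)\,d\omega+2C_0\varepsilon,$$

which tends to zero. Hence $\mathcal G(X,\Lambda,V)\le0$, and Lemma 3 gives (3.6). ∎

The proof used only exponential solutions as boundary data. So when (3.6) fails, a nonoptimal extremal occurs already for real analytic $h$ and $k$.

## 5. Explicit Sufficiency Conditions

We now evaluate (3.6) for three classes of problems. In the first two,

$$K=[-1,1],\qquad F=W(x,t)-\tfrac12u^2, \tag{5.1}$$

where $W,W_x,W_{xx}$ are continuous on $\mathbb R\times\overline\Omega$ and $W_{xx}$ is bounded. The control enters $f$ additively, so $\hat u$ is the projection of $\lambda$ on $K$.

**Corollary 1.** *Assume* (5.1) *and $f=u$, and put $\beta(t)=\sup_xW_{xx}(x,t)$. Then* (3.6) *is equivalent to*

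$$\int_\Omega\beta\,\xi^2\,d\omega\le\int_\Omega(A\xi)^2\,d\omega\qquad(\xi\in\mathcal D). \tag{5.2}$$

*If $A$ is not split,* (S) *is therefore equivalent to* (5.2).

**Proof.** For $v\in K$ we have $\lambda v-\frac12v^2\le\lambda\hat u-\frac12\hat u^2-\frac12(v-\hat u)^2$. Hence $D_r(\xi,\eta,t)\le\frac12(\beta\xi^2-\eta^2)$, and (5.2) implies (3.6).

Conversely, assume (3.6) and use Lemma 3 with $\Lambda=0$ and $V=s\eta$, where $\eta$ is bounded. Dividing by $s^2$ and letting $s\to0$ gives

$$\int_\Omega W_{xx}(X,t)(T\eta)^2\,d\omega\le\|\eta\|^2 .$$

Let $X(t)$ maximize $W_{xx}(\cdot,t)$ over the first $j$ rational numbers, and let $j\to\infty$. Since bounded functions $\eta$ are dense in $L^2$, we obtain (5.2). ∎

The next result shows that a bounded additive nonlinearity, however weak, destroys (S).

**Corollary 2.** *Assume* (5.1) *with $W_x$ bounded. Let $f=\varphi(x)+u$, where $\varphi\in C^2$ is nonconstant, $\varphi$ and $\varphi'$ are bounded, and $\varphi'(x)\to0$ as $x\to+\infty$. If* (H3) *holds and $A$ is not split, then* (S) *fails.*

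**Proof.** Choose $x_0$ with $\varphi''(x_0)\ne0$, and put $b=\varphi'(x_0)$ and $\kappa=\operatorname{sign}\varphi''(x_0)$. Choose $\zeta\in\mathbb C^n$ with $P(\zeta)=b$. Take $\phi\in C_c^\infty(\Omega)$ equal to $\operatorname{Re}e^{\zeta\cdot(t-t_0)}$ on a small ball $O$ about a point $t_0$. Then $A\phi=b\phi$ and $\phi\ge\frac12$ on $O$.

Let $\xi=s\phi$ with $s>0$ small. On $O$, the implicit function theorem gives $X(t)$ near $x_0$ such that

$$\int_0^1\varphi'(X+\sigma\xi)\,d\sigma=b,\qquad\text{that is,}\qquad \varphi(X+\xi)-\varphi(X)=A\xi .$$

On $O$ put $\Lambda=L\kappa$ and $V=\kappa$, where $L\ge1$. Off $O$ put $X=\Lambda=0$ and $V=A\xi-\varphi(\xi)+\varphi(0)$, which lies in $K$ for small $s$. Then (3.7) holds, and

$$\mathcal G=C_1+L\int_O|\varphi(X+\xi)-\varphi(X)-\varphi'(X)\xi|\,d\omega,$$

with $C_1$ independent of $L$. The integral is positive, so $\mathcal G>0$ for large $L$. Lemma 3 and Theorem 2(ii) finish the proof. ∎

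Finally we obtain a converse to the sufficiency theorem of [9].

**Corollary 3.** *Suppose $A$ is not split, the data are independent of $t$, $H^0\in C^2$ and $H^0_{\lambda\lambda}>0$. Suppose that* (H1)–(H3) *and* (S) *hold on a sequence of domains, each with a Green operator, whose inradii tend to infinity. Then at every $(x,\lambda)$*

$$H^0_{xx}H^0_{\lambda\lambda}\le\inf_{\theta\in\mathbb R^n}\big|P(i\theta)-H^0_{x\lambda}\big|^2. \tag{5.3}$$

*In particular, $H^0$ is concave in $x$ if $P(i\theta)$ takes all real values. This applies to the wave operator in two or more space variables and to the Klein–Gordon operator in one or more.*

**Proof.** Take constants $X,\Lambda$, and let $a,b,c$ be the values of $H^0_{\lambda\lambda},H^0_{x\lambda},H^0_{xx}$ there. Let $\phi$ be a test function in one of the domains. For small $s$, the implicit function theorem gives

$$\mu=s(A\phi-b\phi)/a+o(s),$$

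uniformly in $t$, such that

$$H^0_\lambda(X+s\phi,\Lambda+\mu)=H^0_\lambda(X,\Lambda)+sA\phi .$$

With $V=\hat u(X+s\phi,\Lambda+\mu)$, the solution of (3.7) is $s\phi$. Moreover,

$$H(X+s\phi,V,\Lambda)=H^0(X+s\phi,\Lambda+\mu)-\mu\big(H^0_\lambda(X,\Lambda)+sA\phi\big).$$

Taylor's formula now gives

$$\mathcal E=\tfrac12s^2\big[c\phi^2-(A\phi-b\phi)^2/a\big]+o(s^2).$$

By Theorem 2(ii) and Lemma 3, $ac\|\phi\|^2\le\|(A-b)\phi\|^2$. By translation this holds for every test function on $\mathbb R^n$. It also holds for complex ones, since $A$ is real. Taking $\phi=e^{i\theta\cdot t}\chi(t/R)$ with a fixed nonzero test function $\chi$, and letting $R\to\infty$, gives (5.3). ∎

## 6. Split Operators

It remains to prove Theorem 2(iii). Let $A$ be split, take $X_0$ from Theorem 1(b), and fix any constant $\beta>\|T\|^{-2}$. Use (5.1) with $f=u$ and

$$W(x,t)=\beta\sqrt{1+(x-\rho X_0(t))^2}.$$

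Hypotheses (H1)–(H3) hold, and $H^0$ is strictly convex in $x$. Since $\sup_xW_{xx}=\beta$, Corollary 1 shows that (3.6) fails for every $\rho$. We show that (S) holds when $\rho$ is large.

An optimal control exists, because the set of controls is weakly compact and the compactness of $T$ makes $J$ weakly upper semicontinuous. With $\lambda=k+T^*W_x$, differentiation along segments gives $(\lambda-u,v-u)\le0$ for every control $v$. Thus an optimal control yields an extremal, and it suffices to prove that the extremal is unique.

Let $(x_i,u_i,\lambda_i)$, $i=1,2$, be extremals for the same boundary data, and put $\eta=u_1-u_2$. Let $q(t)$ be the difference quotient of $W_x$ between $x_1(t)$ and $x_2(t)$, with $q=0$ where these agree. Projection on $K$ is nondecreasing and has Lipschitz constant one, so

$$\|\eta\|^2\le(\eta,\lambda_1-\lambda_2)=\int_\Omega q\,(T\eta)^2\,d\omega. \tag{6.1}$$

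Put $y=x_1-\rho X_0$. Then

$$0\le q\le\beta\min(1,4/|y|).$$

For the bound $4\beta/|y|$, use $|W_x|\le\beta$ when $|x_1-x_2|\ge|y|/2$, and $W_{xx}\le\beta/|x-\rho X_0|$ otherwise. Since $x_1=h+Tu_1$,

$$\{|y|\le\sqrt\rho\}\subset\{|h/\rho-X_0|\le2/\sqrt\rho\}\cup\{|Tu_1|>\sqrt\rho\}.$$

By (2.1) and Chebyshev's inequality, the measure of this set tends to zero as $\rho\to\infty$, uniformly in $h\in\mathcal N$ and $u_1$. Outside it, $q\le4\beta/\sqrt\rho$.

Because $T$ is compact, the functions $(T\eta)^2$ with $\|\eta\|\le1$ are uniformly integrable. Hence, for all large $\rho$ and independently of the boundary data, the right side of (6.1) is at most $\frac12\|\eta\|^2$. Thus $\eta=0$, and the proof of Theorem 2 is complete. ∎

## 7. Extensions

I. The proof of Theorem 2(ii) uses constant coefficients only to show that $\mathcal N$ and $\mathcal N'$ are dense in measure. Parts (i) and (ii) therefore hold, under (H1)–(H3), for any operator with smooth coefficients which has a compact Green operator and these two density properties.

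II. Lemma 4 gives no bound on the boundary data, and the growth conditions in (H1) serve to control the large values that result. We have not determined the criterion for boundary data of a prescribed size.

III. Hypothesis (H2) excludes bang-bang problems, where the fixed point argument would in general produce only relaxed extremals. That case remains open, as does the analogue of Theorem 1 for matrix operators.
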